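# Worst-Case Channel Feedback for Optimal Temporally Fair NOMA Scheduling over Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scheduler which serves one user at a time can find the best user from a constant number of channel reports. In non-orthogonal multiple access (NOMA), the scheduler chooses among overlapping groups, and the value of a user depends on its partners. This paper asks how many users must report for a temporally fair NOMA scheduler to be exactly optimal. It is assumed that the channel gains are independent scalars, that the utility of a group is nondecreasing in its members' gains, and that downlink queries are free. It is shown that with $n$ users and groups of size at most $k$, an average of $4n^{1-1/k}$ reports per time-slot suffices for all feasible temporal demands. This order is necessary in the worst case. For $k\ge2$, it is needed in some uplink sum-rate systems with equal demands, although about $k$ reports suffice there once the demands are removed. More generally, for every family of at least two permitted groups, the worst case over channel laws, utilities and demands is determined within universal constant factors by a covering program. For user pairing, it is of the order of the square root of the vertex cover number of the pairing graph. The proposed protocol executes any given threshold based strategy using stored channel samples, without knowledge of the channel statistics.

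## I. Introduction

In a NOMA system, the base station (BS) serves several users in the same resource block. A group of users which may be served together is called a *virtual user*. Shahsavari, Shirani and Erkip [1] studied the choice of the active virtual user under temporal fairness, where each user must be active in a prescribed fraction of the time-slots. Extending the single-user theory of [2], they identified *threshold based strategies* (TBS) as the optimal schedulers. A TBS adds a fixed threshold for each member to the rate of a virtual user and activates the virtual user with the largest total. Their framework also covers heterogeneous systems, in which only certain groups are permitted.

The scheduler in [1] is given the rates of all virtual users in every time-slot. This requires reports from all $n$ users, although only a few of them will be served. In orthogonal multiple access (OMA), most of this feedback is unnecessary. Users with poor channels can stay silent [3], and opportunistic splitting finds the best of any number of i.i.d. users in about 2.5 contention mini-slots on average [4]. Shah, Mehta and Yim [5] select the best two or three users in a constant number of mini-slots. Their algorithm ranks the users by individual metrics, and they leave interacting metrics for future work. Studies of NOMA with limited feedback, such as [6], [7], address a different issue, namely the loss caused by quantizing the reports.

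A NOMA TBS does not rank individual users. A user with a moderate gain and a large threshold may be the best partner for one user and a poor partner for another. It is therefore unclear which users can stay silent.

The closest earlier result comes from databases. Fagin [8] considered $N$ objects, each with $k$ independent grades which are combined by one monotone function. He showed that the best object can be found with $O(N^{1-1/k})$ accesses, and that this is tight for strict functions such as the minimum. The same exponent appears in set disjointness under product distributions [9], [10]. Fagin's setting corresponds to disjoint virtual users with a common rate function. A NOMA system can have on the order of $n^k$ virtual users, which share members and may have different rate functions. His analysis does not cover such systems.

In this work, we determine the worst-case feedback for arbitrary families of virtual users, assuming independent scalar gains and monotone rates. In Section IV, we associate a number $\Phi$ with each family and show that the worst-case average number of reports lies between $\Phi/100$ and $4\Phi$. For groups of size at most $k$ we have $\Phi\le n^{1-1/k}$. Thus Fagin's bound holds with the number of *users* in place of the number of groups, however the groups overlap. We also show that temporal fairness alone can raise the feedback from about $k$ to order $n^{1-1/k}$. In Section V, we construct the protocol and implement it on a collision channel. In Section VI, we give lower bounds for fixed clusters with Rayleigh and on-off channels. The second of these applies to approximately optimal schedulers as well. Section VII evaluates the bounds numerically.

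## II. Notation

We write $[n]$ for $\{1,\dots,n\}$ and $x^n$ for $(x_1,\dots,x_n)$. For $\mathcal V\subseteq[n]$, the subvector $(x_i)_{i\in\mathcal V}$ is $x_{\mathcal V}$. Calligraphic letters denote sets and events, and sans-serif letters denote families of sets. The symbol $|\cdot|$ denotes cardinality for finite sets and Lebesgue measure for subsets of $[0,1]$. Empty products equal one, and $\ln^+x=\max(\ln x,0)$.

## III. System Model

We consider a time-slotted cell whose users are indexed by $[n]$. The virtual users form a family $\mathsf V$ of at least two nonempty subsets of $[n]$. The largest size of a virtual user is $k$, which is called $N_{max}$ in [1]. The system is *homogeneous* if $\mathsf V$ contains every nonempty set of size at most $k$.

**Definition 1 (Setup).** A setup on $\mathsf V$ consists of the following:

- Real channel gains $G_1,\dots,G_n$, which are independent across users and i.i.d. over time. Their laws are arbitrary and may differ between users.
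- For each $\mathcal V\in\mathsf V$, an integrable performance value $R_{\mathcal V}=r_{\mathcal V}(G_{\mathcal V})\ge0$, where $r_{\mathcal V}$ is nondecreasing in each argument.
- Lower and upper temporal demands $\underline w^n$ and $\overline w^n$. These are feasible, that is, some distribution on $\mathsf V$ activates each user $i$ with a probability in $[\underline w_i,\overline w_i]$.

**Example 1.** The uplink sum-rate with received signal to noise ratios $G_i\ge 0$ is
$$R_{\mathcal V}=\ln\Big(1+\sum_{i\in\mathcal V}G_i\Big).\tag{1}$$
It satisfies the monotonicity condition. So does the downlink sum-rate under max-min power allocation, because the capacity region of the degraded broadcast channel grows with each gain. Truncating the rate, or rounding it to a finite set of coding schemes, preserves monotonicity.

**Definition 2 (Feedback Protocol).** A protocol has a random seed which is independent of the current gains. The BS makes finitely many queries $(i,\mathcal A)$, each determined by the seed and the earlier answers. User $i$ *reports* the value of $G_i$ if $G_i\in\mathcal A$, and is silent otherwise. The BS then activates a virtual user. The *load* of the protocol is the expected number of users who report.

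**Remark 1.** Queries and silence are free, and a user's first transmission reveals its gain exactly. Lower bounds on the load therefore bound the number of transmitting users in polling, timer and splitting schemes alike.

**Definition 3 (Strategy).** A strategy uses one protocol in each time-slot, whose seed may include all past gains. It is *fair* if every limit point of the expected temporal shares satisfies the demands. Its utility is the lower limit of its expected average performance. Its load is the upper limit of the average of the loads of its protocols.

**Definition 4 (Minimum Load).** For a given setup, $U^*$ is the largest utility of a fair strategy, and $L^*$ is the infimum of the loads of fair strategies with utility $U^*$. The worst-case load $F(\mathsf V)$ is the supremum of $L^*$ over all setups on $\mathsf V$.

Since a protocol may ask every user to report, $U^*$ is the optimal utility under full channel knowledge.

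**Definition 5 (Threshold Rule).** A threshold rule $Q$ is given by numbers $\mu_{\mathcal V}\in[-\infty,\infty)$, at least one of them finite, and a priority order on $\mathsf V$. It maps $g^n$ to the first maximizer of the *scheduling measure* $r_{\mathcal V}(g_{\mathcal V})+\mu_{\mathcal V}$. A TBS with thresholds $\lambda^n$ is the case $\mu_{\mathcal V}=\sum_{i\in\mathcal V}\lambda_i$.

We do not assume that the performance values have a joint density. For this reason, we use the following variant of the optimality results in [1], [2].

**Lemma 1.** *In every setup, $U^*$ is achieved by a fair strategy which applies a threshold rule with fixed $(\mu_{\mathcal V})$ and with priority orders drawn i.i.d. over time.*

A proof is given in Appendix A.

## IV. Minimum Feedback of Optimal Strategies

In this section, we characterize $F(\mathsf V)$ for arbitrary families. We then examine the effect of fairness in homogeneous systems.

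### A. Heterogeneous Systems

**Definition 6 (Feedback Number).** For $\theta^n\in[0,1]^n$, let
$$c_{\mathcal V}(\theta^n)=\max_{i\in\mathcal V}\prod_{j\in\mathcal V\setminus\{i\}}\theta_j .$$
The feedback number $\Phi(\mathsf V)$ is the least $B\ge1$ for which some $\theta^n\in[0,1]^n$ satisfies
$$\sum_{i\in[n]}\theta_i\le B,\qquad c_{\mathcal V}(\theta^n)\ge\frac1B\quad\text{for all }\mathcal V\in\mathsf V.\tag{2}$$

One may think of $\theta_i$ as the probability that user $i$ reports in a first round. The first constraint limits the cost of this round. The second limits the number of further reports needed to find a virtual user whose members are all in good states.

**Theorem 1.** *For every family $\mathsf V$ of at least two virtual users,*
$$\frac{\Phi(\mathsf V)}{100}\le F(\mathsf V)\le4\,\Phi(\mathsf V).$$

The proof, given in Appendix B, has three parts:

- The upper bound is achieved by the protocol of Section V.
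- For any protocol, the load bounds the total probability of the good channel states which the BS can rule out.
- For $B<\Phi(\mathsf V)$, a greedy attempt to satisfy (2) must fail. Its steps define a setup, with step-function rates and no demands, in which a total probability of order $B$ must be ruled out.

**Corollary 1.** *Let $k=2$, and let $\tau$ be the vertex cover number of the graph of permitted pairs. Then $\sqrt\tau/100\le F(\mathsf V)\le4\sqrt\tau$.*

*Proof.* If (2) holds, the users with $\theta_i\ge1/B$ form a vertex cover, so $B\ge\tau/B$. Conversely, (2) holds with $B=\sqrt\tau$ when $\theta_i=\tau^{-1/2}$ on a minimum cover and $\theta_i=0$ elsewhere. Hence $\Phi(\mathsf V)=\sqrt\tau$. ∎

**Example 2.** For triples, the cover number no longer determines the load. Take $a$ anchor users, each of which may be grouped with any one of its own $b\le a$ pairs. All $ab$ pairs are disjoint, and the cover number is $a$. For $B=(a^2b)^{1/3}$, condition (2) is met by assigning $B/a$ to each anchor and $B/(ab)$ to one member of each pair. Conversely, if (2) holds for some $B$, Markov's inequality gives a triple whose anchor has $\theta_i\le4B/a$ and whose other members have $\theta_i\le4B/(ab)$. Then $16B^3\ge a^2b$. Thus $F(\mathsf V)=\Theta((a^2b)^{1/3})$.

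### B. Homogeneous Systems

The next theorem shows that the worst-case order already occurs for the Shannon sum-rate with unrestricted grouping.

**Theorem 2.** *Every setup has $L^*\le4n^{1-1/k}$. Conversely, let $k\ge2$ divide $n$, with $n\ge2k$. There is a homogeneous setup with the sum-rate (1), bounded continuous gains, and demands $\underline w_i=k/n$, $\overline w_i=1$, for which*
$$L^*\ \ge\ \frac{n-k}{k+1}\Big(\frac{k\cdot k!}{n}\Big)^{1/k}\ \ge\ \frac1e\Big(1-\frac kn\Big)n^{1-1/k}.\tag{3}$$
*If the demands are removed from this setup, then $L^*\le k$.*

Appendix C contains the proof. The path losses are chosen so that concavity of the sum-rate, together with the demands, divides the users into fixed clusters. The scheduler must then find the cluster with the best fading.

**Remark 2.** Theorem 2 is a worst-case statement, and its example has unequal path losses and weak fading. If the gains are continuous and identically distributed, any TBS for (1) in a homogeneous system can be executed with load at most $k+k\ln(n/k)$. The BS asks the users in order of decreasing threshold, and a user reports if its gain is among the $k$ largest so far. The $i$th user reports with probability $\min(1,k/i)$. A silent user can be replaced in any virtual user by a better one which has reported.

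## V. Construction of Low-Feedback Strategies

In this section, we show how to compute the output of a given threshold rule from few reports.

### A. Scheduling with Stored Samples

Fix positive integers $M_1,\dots,M_n$. For each user $i$, the BS holds a list $\mathcal S_i$ of $M_i-1$ independent copies of $G_i$. The lists are independent of each other and form part of the seed. Ties between values of the same user are broken by independent uniform tags.

The BS maintains an upper bound $Z_i$ on each gain by the following operation.

**Ask$(i)$:** User $i$ reports if $G_i$ exceeds every sample in $\mathcal S_i$, which is automatic if the list is empty. If it reports, set $Z_i=G_i$. Otherwise, set $Z_i=\max\mathcal S_i$.

> **Algorithm 1: Executing a threshold rule $Q$**
>
> 1. Ask$(i)$ for every $i\in[n]$.
> 2. Set $\mathcal V=Q(Z^n)$.
> 3. If all members of $\mathcal V$ have reported, activate $\mathcal V$ and stop.
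> 4. Among the members of $\mathcal V$ which have not reported, choose the user $i$ with the largest $M_i$, breaking ties by index.
> 5. Delete the largest sample of $\mathcal S_i$, Ask$(i)$, and return to line 2.

The optimistic stopping test is that of the threshold algorithm [11] and of lazy shortest path search [12]. The analysis uses the exchangeability of a value with its samples, as is done for sample-based prophet inequalities [13]. Its main point is that the number of virtual users and their overlaps do not enter the bound.

**Theorem 3.** *In every setup and for every threshold rule $Q$, Algorithm 1 activates $Q(G^n)$. Its load satisfies*
$$L\le\sum_{i\in[n]}\frac1{M_i}+2K-1,\qquad K=\max_{\mathcal V\in\mathsf V}\frac{\prod_{i\in\mathcal V}M_i}{\max_{i\in\mathcal V}M_i}.\tag{4}$$
*If $M_i=M$ for all $i$, then*
$$L\le\frac nM+1+M+\dots+M^{k-1},\tag{5}$$
*and the expected number of evaluations of $Q$ is at most $M^k$.*

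The proof is in Appendix D. For $k=1$, the bound (5) tends to one as $M$ grows. For fixed $k\ge2$, the choice $M=\lfloor n^{1/k}\rfloor$ gives load at most $(2+o(1))n^{1-1/k}$, with at most $n$ evaluations of $Q$ on average.

**Remark 3.** The samples can be collected in $\max_iM_i-1$ training slots and restored at the start of every later slot. The load is then an expectation over the training as well. Suppose that the thresholds are learned from the subsequent activations, as in the Robbins-Monro method of [1]. These activations equal the ones made under full channel knowledge. The thresholds therefore follow the same trajectory and do not depend on the stored samples, so (4) holds in every slot after training.

### B. Implementation on a Collision Channel

Most queries in Algorithm 1 are met with silence, so they need not occupy separate mini-slots. Consider the contention model of [4], [5]. Each mini-slot is announced to be idle, a success or a collision, and a success delivers the identity and gain of the sender.

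**Corollary 2.** *If Algorithm 1 has load $L$, its output can be computed in at most $17L+8$ contention mini-slots on average. Hence $U^*$ is achievable in every setup with $O(\Phi(\mathsf V))$ mini-slots per time-slot on average.*

The proof is in Appendix E. Downlink signaling is not counted here. If the samples and the rule are known to all users, they can compute the queries themselves, and the BS need only announce outcomes and repeat the reports.

## VI. Fixed Clusters and Approximate Optimality

The lower bounds above concern exact optimality in specially constructed setups. We now consider two standard channel models.

**Theorem 4.** *Let $\mathsf V$ consist of $q\ge2$ disjoint clusters of size $k\ge2$, with $n=qk$, $\underline w_i=1/q$ and $\overline w_i=1$.*

*(i) Suppose that the gains are unit exponential (Rayleigh fading) and that the performance is (1). For fixed $k$ and all sufficiently large $q$,*
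$$L^*\ge\frac k8\Big(\frac q{\ln q}\Big)^{1-1/k}.$$

*(ii) Suppose that $q\ge2^k$, that $G_i\in\{0,1\}$ with $P(G_i=1)=q^{-1/k}$, and that $R_{\mathcal V}=\min_{i\in\mathcal V}G_i$. Then $U^*\ge1-1/e$, while every strategy with load $L$ has utility at most*
$$\frac L{q^{1-1/k}}+\frac1q .$$

The proof is in Appendix F.

**Remark 4.** In any setup, a fair strategy with load at most $L\le4n^{1-1/k}$ can achieve the fraction $L/(4n^{1-1/k})$ of $U^*$. It runs the optimal strategy in this fraction of the slots. In the other slots it chooses without feedback, using the same activation probabilities. By part (ii), for fixed $k\ge2$ and $L\ge1$, this worst-case guarantee can be improved by at most a constant factor.

**Remark 5.** Independence across users cannot be dropped. In part (ii), take $k=2$ and keep the clusters independent, but let each be in state $(1,1)$ with probability $1/q$ and in the other three states with equal probabilities. Each value of each gain then has probability at least $1/3$. The same proof bounds the utility by $(3L+1)/q$, so $L^*=\Omega(n)$.

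## VII. Numerical Examples

Table I evaluates the first lower bound in (3) and the upper bound (5). The entries are values of the formulas, not simulation results. The upper bounds hold for every setup with the given $n$ and $k$.

**Table I: Bounds on the worst-case load of homogeneous systems**

| $n$ | $k$ | Lower bound | Upper bound | $M$ |
|---|---|---|---|---|
| 120 | 2 | 7.1 | 23.0 | 11 |
| 1200 | 2 | 23.0 | 70.3 | 35 |
| 12000 | 2 | 73.0 | 220.1 | 110 |
| 120 | 3 | 15.5 | 51.0 | 4 |
| 1200 | 3 | 73.8 | 223.0 | 8 |
| 12000 | 3 | 343.3 | 1009.7 | 18 |

## VIII. Conclusion and Future Work

For independent scalar gains and monotone rates, we have determined the worst-case feedback of optimal temporally fair scheduling within universal constant factors, for every family of at least two virtual users. It is of order $n^{1-1/k}$ in homogeneous systems and of order $\sqrt\tau$ for user pairing. A protocol based on stored samples attains these orders without changing any scheduling decision.

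The leading constant remains open. For homogeneous pairing, our bounds place the worst-case load between $(2/3-o(1))\sqrt n$ and $(2+o(1))\sqrt n$ for even $n$. It would also be of interest to treat multi-antenna systems, where the rate of a group depends on channel directions and is not monotone in one scalar per user.

## Appendix

### A. Proof of Lemma 1

Consider the measurable maps from gain vectors to distributions on $\mathsf V$. They form a convex, weak-* compact subset of $L^\infty$, on which the activation probabilities $a=(a_{\mathcal V})$ and the expected performance are continuous and linear. The attainable pairs of activation probabilities and performance thus form a compact convex set. The expected time averages of any strategy lie in this set. Hence $U^*$ is attained by using one map in every slot. Let $a^*$ be its activation probabilities.

Set $\mu_{\mathcal V}=-\infty$ whenever $a^*_{\mathcal V}=0$, and discard these virtual users. The best performance with activation probabilities $a$ is a finite concave function on the remaining simplex. It has a supergradient $-\mu$ at the relative interior point $a^*$. The optimal map therefore maximizes the expected scheduling measure, so it chooses a maximizer almost surely.

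Let $\nu_{\mathsf T}$ be the probability that the set of maximizers is $\mathsf T$, and let $\Delta_{\mathsf T}$ be the simplex on $\mathsf T$. Then $a^*$ belongs to the polytope $\sum_{\mathsf T}\nu_{\mathsf T}\Delta_{\mathsf T}$. Each vertex of this polytope maximizes a linear function with distinct coefficients, and so is produced by a priority order. A mixture of priority orders therefore produces $a^*$. Its utility is $\mathbb E\max_{\mathcal V}(R_{\mathcal V}+\mu_{\mathcal V})-\sum_{\mathcal V}\mu_{\mathcal V}a^*_{\mathcal V}=U^*$. ∎

### B. Proof of Theorem 1

Write $\Phi=\Phi(\mathsf V)$.

**Upper bound.** Take $\theta^n$ satisfying (2) with $B=\Phi$. Put $\theta_i'=\max(\theta_i,\frac1{2n})$ and $M_i=\lfloor1/\theta_i'\rfloor$. Then $\sum_i1/M_i\le2\sum_i\theta'_i\le2\Phi+1$ and $K\le\Phi$. By Lemma 1 and Theorem 3, whose proof does not use the present theorem, $L^*\le4\Phi$.

**Lower bound.** We need two lemmas. The first adapts the uniqueness argument of [1]. We say that a protocol *errs* if it does not activate a maximizer of the scheduling measure.

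**Lemma 2.** *Suppose that a TBS with nonnegative thresholds $\lambda^n$ meets the demands and gives the share $\underline w_i$ to every user with $\lambda_i>0$. For every $\delta>0$, some protocol has load at most $L^*+\delta$ and errs with probability at most $\delta$.*

*Proof.* Take a fair strategy with utility $U^*$ and load less than $L^*+\delta$. Its utility is at least that of the TBS. By fairness, the lower limit of its $\lambda$-weighted sum of shares is also at least that of the TBS. Hence its average expected shortfall from the maximal scheduling measure tends to zero.

Choose one of its first $t$ protocols uniformly at random, with the past simulated in the seed. For large $t$, the resulting protocol has load at most $L^*+\delta$, and its expected shortfall $\epsilon_t$ tends to zero. Let $\Gamma>0$ be the gap between the two largest distinct scheduling measures, with $\Gamma=\infty$ if all are equal. The error probability is at most $P(\Gamma<\gamma)+\epsilon_t/\gamma$. Choose $\gamma$ small and then $t$ large. ∎

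**Lemma 3.** *Suppose that $G_i$ is a strictly decreasing function of $X_i$, where the $X_i$ are independent and uniform on $[0,1]$. Fix $\eta\in(0,1)$ and a protocol with load $L$. Let $H$ consist of its seed and all answers. Given $H$, the $X_i$ are independent. Moreover, there are functions $Y_i\in[0,1]$ of $H$ such that*
$$P(X_i\le Y_i\mid H)\ge\eta,\qquad\sum_i\mathbb EY_i\le L+n\eta.$$

*Proof.* Each answer restricts a single coordinate, so conditional independence follows by induction over the queries. If user $i$ reported, put $Y_i=X_i$. Otherwise, $X_i$ is conditionally uniform outside the sets about which it was asked, and we let $Y_i$ be the smallest $\eta$-quantile of this law.

Fix the seed and all $X_j$ with $j\ne i$. Let $\mathcal A$ be the set of values of $X_i$ for which user $i$ reports. It suffices to show that the mean of $Y_i$ over $X_i$ is at most $|\mathcal A|+\eta$. This is clear if $|\mathcal A|=1$.

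Otherwise, all values outside $\mathcal A$ produce the same run, and the sets asked of user $i$ in this run have union $\mathcal A$. On this run, $Y_i$ equals a constant $y$ with $|[0,y]\setminus\mathcal A|\le\eta$. We have $Y_i\le y$ unless $X_i\in\mathcal A\cap(y,1]$. The mean of $Y_i$ is therefore at most
$$y+|\mathcal A\cap(y,1]|\le\eta+|\mathcal A|.\qquad∎$$

**Case i) $\Phi>25$.** Fix $B$ with $25<B<\Phi$. We use a greedy packing in the spirit of [14]. Start from $\theta^n=0$ and write $\bar\theta_i=\min(\theta_i,1)$. While $\sum_i\theta_i\le B$, repeat the following steps.

**Step 1.** Since $B<\Phi$, some $\mathcal V$ has $c_{\mathcal V}(\bar\theta^n)<1/B$. Choose one, and let $\mathcal V'=\{i\in\mathcal V:\theta_i<1\}$. Then $|\mathcal V'|\ge2$ and $c_{\mathcal V'}(\bar\theta^n)=c_{\mathcal V}(\bar\theta^n)$.

**Step 2.** As $\rho$ increases from $\min_{i\in\mathcal V'}\theta_i$ to $1$, the value of $c_{\mathcal V'}$ at $(\max(\theta_i,\rho))_{i\in\mathcal V'}$ moves continuously from below $1/B$ to $1$. Choose $\rho_{\mathcal V}\in(0,1)$ in this range where it equals $1/B$. Put $p_{\mathcal V,i}=\max(\theta_i,\rho_{\mathcal V})$ for $i\in\mathcal V'$. The smallest of these numbers is $\rho_{\mathcal V}$, so
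$$\prod_{i\in\mathcal V'}p_{\mathcal V,i}=\frac{\rho_{\mathcal V}}B.\tag{6}$$

**Step 3.** Increase $\theta_i$ by $\rho_{\mathcal V}$ for every $i\in\mathcal V'$.

After Step 3 we have $\bar\theta_i\ge p_{\mathcal V,i}$ on $\mathcal V'$, so $\mathcal V$ is never chosen again, and the procedure ends. Each round adds at least $2\rho_{\mathcal V}$ to $\sum_i\theta_i$, and this sum is at most $B$ before the last round. Summing over the chosen virtual users gives
$$\sum_{\mathcal V}|\mathcal V'|\rho_{\mathcal V}>B,\qquad\sum_{\mathcal V}\rho_{\mathcal V}\le\frac B2+1.\tag{7}$$
The increments of a fixed $\theta_i$ sweep out disjoint intervals. The interval belonging to $\mathcal V$ has length $\rho_{\mathcal V}$ and lies in $(0,2p_{\mathcal V,i}]$. Hence, for every $y\ge0$,
$$\sum_{\mathcal V:\,i\in\mathcal V'}\rho_{\mathcal V}\ln^+\frac{7y}{p_{\mathcal V,i}}\le\int_0^\infty\ln^+\frac{14y}u\,du=14y.\tag{8}$$

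Give each chosen virtual user the weight $|\mathcal V'|\rho_{\mathcal V}$, and the others weight zero. Let $\mathcal V_0$ have the least weight in $\mathsf V$, and let $\mathsf W$ consist of the chosen virtual users other than $\mathcal V_0$. Since $|\mathsf V|\ge2$, the total weight of $\mathsf W$ exceeds $B/2$. Say that $x^n$ *satisfies* $\mathcal V\in\mathsf W$ if
$$\sum_{i\in\mathcal V'}\ln^+\frac{7x_i}{p_{\mathcal V,i}}<\frac{|\mathcal V'|}2.$$
Consider the setup with $G_i=1-X_i$, $\underline w_i=0$ and $\overline w_i=1$. Let $R_{\mathcal V_0}=1/2$. For $\mathcal V\in\mathsf W$, let $R_{\mathcal V}=1$ if $X^n$ satisfies $\mathcal V$. In all other cases let $R_{\mathcal V}=0$. These performance values are nondecreasing in the gains.

We have $\mathbb Ee^{-2\ln^+(7X_i/p)}\le2p/7$ for $p>0$. By Markov's inequality and (6), $X^n$ satisfies $\mathcal V$ with probability at most $(2e/7)^{|\mathcal V'|}\rho_{\mathcal V}/B$. By (7), it satisfies some member of $\mathsf W$ with probability at most
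$$\Big(\frac{2e}7\Big)^2\Big(\frac12+\frac1{25}\Big)<\frac13.$$
Thus $\mathcal V_0$ is the unique maximizer with probability at least $2/3$.

Take the protocol of Lemma 2 with $\lambda^n=0$, and the variables $Y^n$ of Lemma 3. For $\mathcal V\in\mathsf W$, let $\mathcal B_{\mathcal V}$ be the event that $\mathcal V_0$ is activated and $Y^n$ satisfies $\mathcal V$. This event is determined by $H$. On it, $X^n$ satisfies $\mathcal V$ with conditional probability at least $\eta^k$, in which case the protocol errs. Therefore $P(\mathcal B_{\mathcal V})\le\delta\eta^{-k}$.

It follows that $Y^n$ satisfies no member of $\mathsf W$ with probability at least $2/3-\delta-|\mathsf V|\delta\eta^{-k}$. On that event, (8) gives
$$\frac B4\le\sum_{\mathcal V\in\mathsf W}\rho_{\mathcal V}\frac{|\mathcal V'|}2\le\sum_{\mathcal V\in\mathsf W}\sum_{i\in\mathcal V'}\rho_{\mathcal V}\ln^+\frac{7Y_i}{p_{\mathcal V,i}}\le14\sum_iY_i.$$
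Take expectations, and let $\delta\to0$ and then $\eta\to0$. This gives $L^*\ge B/84$. Letting $B\to\Phi$ yields $F(\mathsf V)\ge\Phi/84$.

**Case ii) $\Phi\le25$.** Use the same gains and demands. Choose distinct $\mathcal V_0,\mathcal V_1$ and a user $i\in\mathcal V_1$. Let $R_{\mathcal V_0}=1/2$, let $R_{\mathcal V_1}$ be the indicator of $\{X_i<1/2\}$, and let the other performance values be zero. The protocol of Lemma 2 activates $\mathcal V_0$ with probability at least $1/2-\delta$. As above, it does so while $Y_i<1/2$ with probability at most $\delta/\eta$. In the limit, Lemma 3 gives $L^*\ge1/4\ge\Phi/100$. ∎

### C. Proof of Theorem 2

Taking $\theta_i=n^{-1/k}$ in (2) shows that $\Phi(\mathsf V)\le n^{1-1/k}$, which gives the upper bound. For the lower bound we use the following lemma.

**Lemma 4.** *Assume that the setup satisfies the hypotheses of Lemmas 2 and 3. Let $\mathcal C_1,\dots,\mathcal C_q$ be disjoint virtual users of size $k$. Let $s$ be nondecreasing on $[0,1]^k$ with $0\le s(x^k)\le\sum_ix_i$, and put $T=\min_js(X_{\mathcal C_j})$. Suppose that the maximizers of the scheduling measure are almost surely the clusters attaining $T$. Then $L^*\ge(q-1)\mathbb ET$.*

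*Proof.* Take the protocol of Lemma 2 and the variables $Y^n$ of Lemma 3. Let $\mathcal B_j$ be the event that the protocol activates a cluster $\mathcal C\ne\mathcal C_j$ with $s(Y_{\mathcal C_j})<s(X_{\mathcal C})$. This event is determined by $H$ and the gains outside $\mathcal C_j$. Given these, $X_i\le Y_i$ holds throughout $\mathcal C_j$ with probability at least $\eta^k$. On $\mathcal B_j$, this implies an error. Hence $P(\mathcal B_j)\le\delta\eta^{-k}$.

If there is no error and no $\mathcal B_j$ occurs, each of the $q-1$ inactive clusters has $\sum_{i\in\mathcal C_j}Y_i\ge s(Y_{\mathcal C_j})\ge T$. Since $T\le k$,
$$L^*+\delta+n\eta\ge(q-1)\big(\mathbb ET-k\delta-kq\delta\eta^{-k}\big).$$
Let $\delta\to0$ and then $\eta\to0$. ∎

Partition the users into $q=n/k$ clusters of size $k$. Choose positive numbers $\beta_i$ such that the clusters are the only virtual users with $\sum_{i\in\mathcal V}\beta_i=1$. To see that this is possible, draw the vector of each cluster independently and uniformly from the unit simplex. Every other virtual user meets some cluster in a nonempty proper subset, so its sum has a continuous law and differs from one almost surely.

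Fix such numbers, and set
$$G_i=\beta_i-\epsilon X_i,\qquad\lambda_i=1-\frac{\beta_i}2>0.$$
At $\epsilon=0$, the scheduling measure of $\mathcal V$ is $|\mathcal V|+\ln(1+b)-b/2$, where $b=\sum_{i\in\mathcal V}\beta_i$. The function $\ln(1+b)-b/2$ has its unique maximum at $b=1$. The clusters are therefore strictly better than all other virtual users. Choose $\epsilon\in(0,\min_i\beta_i)$ small enough that this remains true for every $X^n$.

The measure of a cluster $\mathcal C$ is then $k-\frac12+\ln(2-\epsilon\sum_{i\in\mathcal C}X_i)$. So the TBS activates the cluster with the smallest $\sum_{i\in\mathcal C}X_i$. This cluster is almost surely unique, and by symmetry every user has share $k/n$. Lemma 4 applies with $s(x^k)=\sum_ix_i$. Since $P(T\le y)\le qy^k/k!$,
$$\mathbb ET\ge\int_0^{(k!/q)^{1/k}}\Big(1-\frac{qy^k}{k!}\Big)dy=\frac k{k+1}\Big(\frac{k!}q\Big)^{1/k}.$$
This gives the first inequality in (3). The second follows from $k!\ge((k+1)/e)^k$.

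Without demands, it is optimal to activate the $k$ strongest users. The BS finds them by lowering a common reporting level along a finite grid, asking every silent user at each level, until at least $k$ users have reported. The gains are bounded and almost surely distinct, so the load tends to $k$ as the grid is refined. ∎

### D. Proof of Theorem 3

**Correctness.** Every iteration except the last deletes a sample, so the algorithm stops. At that time $Z_i\ge G_i$ for all $i$, with equality on $\mathcal V=Q(Z^n)$. Replacing $Z^n$ by $G^n$ leaves the measure of $\mathcal V$ unchanged and increases no other measure. Hence $\mathcal V$ is still the first maximizer.

**Load.** Condition on the unordered set of $M_i$ tagged values of each user, consisting of its gain and its samples. The position of the gain within this set is uniform, independently across users. Throughout the algorithm, $Z_i$ is the largest undeleted value of user $i$. The user has reported exactly when this value is its gain.

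Consider an observer who knows the sets but not the positions, and who follows the algorithm as described next. Let $d_i$ be the number of undeleted values of user $i$. Call the user *confirmed* if $d_i=1$ or if it has passed an inspection.

In each iteration, the observer computes $\mathcal V=Q(Z^n)$ and inspects the unconfirmed members of $\mathcal V$ in the order of line 4. A user passes if its largest undeleted value is its gain. At the first failure, that value is deleted and the iteration ends. This is exactly the deletion made in line 5. If there is no failure, the algorithm stops.

Given the observer's history, the gain of each unconfirmed user is uniform among its $d_i$ undeleted values, independently across users. Put $\psi_i=1$ for a confirmed user and $\psi_i=1/d_i$ otherwise. This is the conditional probability that user $i$ has reported. The load is thus the expected final value of $\sum_i\psi_i$, whose initial value is $\sum_i1/M_i$.

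An inspection of a user with $d_i=d\ge2$ increases $\psi_i$ in expectation by
$$\frac1d+\Big(1-\frac1d\Big)\frac1{d-1}-\frac1d=\frac1d,$$
which is the probability of passing. Therefore
$$L=\sum_i\frac1{M_i}+\mathbb E[\text{number of passed inspections}].\tag{9}$$

Suppose that an iteration starts with unconfirmed members $i_1,\dots,i_j$, listed in order of inspection. It is the last iteration with conditional probability $\sigma=1/(d_{i_1}\cdots d_{i_j})$. Its conditional expected number of passes is
$$\sum_{l=1}^j\frac1{d_{i_1}\cdots d_{i_l}}=\sigma\sum_{l=1}^jd_{i_{l+1}}\cdots d_{i_j}.\tag{10}$$
Each factor is at least two, so the last sum is at most $2d_{i_2}\cdots d_{i_j}-1$. The users $i_2,\dots,i_j$ do not include the first member of $\mathcal V$ in the order of line 4, which has the largest $M_i$. Hence $d_{i_2}\cdots d_{i_j}\le K$, and (10) is at most $(2K-1)\sigma$.

Exactly one iteration is the last, so the sum of $\sigma$ over all iterations has expectation one. Together with (9), this proves (4). If all $M_i$ equal $M$, the last sum in (10) is at most $1+M+\dots+M^{k-1}$, which proves (5). In that case $\sigma\ge M^{-k}$, so the expected number of iterations is at most $M^k$. ∎

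### E. Proof of Corollary 2

The randomized binary tree algorithm collects the packets of an unknown number $N\ge0$ of contenders in at most $3N+1$ mini-slots on average [15]. Applied to line 1, it uses at most $3L+1$ mini-slots on average.

Define the *hazard* of a query in line 5 as $1/(|\mathcal S_i|+1)$, evaluated after the deletion. By the *history* we mean the answers and the values $Z^n$ used so far by Algorithm 1. Given the history, the gain of a silent user $i$ and its samples below $Z_i$ are exchangeable, independently across users. The hazard is therefore the conditional probability of a report. Consequently, the executed queries have expected total hazard at most $L$.

We execute these queries in batches. The BS plans the queries which the algorithm would make if all were met with silence. It ends the plan when the algorithm would stop or when the total hazard reaches one. The planned hazards thus sum to less than two. The BS issues these queries together and collects all responses by the tree algorithm. It advances Algorithm 1 through the first query which was answered, or through the whole plan if there is none. All other responses are discarded.

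To bound the number of contenders, condition on the history at the start of the batch. At each planned query, expose the queried user's unexposed values in decreasing order, up to and including its next stored sample if there is one. These exposures determine the next planned query. The user's gain is newly exposed with conditional probability equal to the hazard, or zero if it was exposed before. Thus a batch has at most two contenders in expectation and uses at most seven mini-slots in expectation.

Every batch except the last either executes a query which is answered or executes total hazard at least one. The expected number of batches is therefore at most $2L+1$. The total is at most $3L+1+7(2L+1)=17L+8$. The second claim follows with the choice of $M_i$ in Appendix B. ∎

### F. Proof of Theorem 4

**Part (i).** Put $X_i=e^{-G_i}$ and $s(x^k)=k(\prod_ix_i)^{1/k}\le\sum_ix_i$. The TBS with zero thresholds meets the demands and activates the cluster minimizing $s$, so Lemma 4 applies.

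Let $t=\ln(2q)+(k-1)\ln(2\ln q)$. For large $q$ we have $1+t\le2\ln q$. The total gain of a cluster then exceeds $t$ with probability
$$e^{-t}\sum_{j<k}\frac{t^j}{j!}\le e^{-t}(1+t)^{k-1}\le\frac1{2q}.$$
Hence $T\ge ke^{-t/k}$ with probability at least $1/2$, and
$$\mathbb ET\ge\frac k4\,q^{-1/k}(\ln q)^{-(1-1/k)}.$$
Multiplying by $q-1\ge q/2$ proves the claim.

**Part (ii).** Each cluster has performance one with probability $1/q$. Activating a uniformly chosen best cluster meets the demands, so $U^*=1-(1-1/q)^q\ge1-1/e$.

Consider a protocol with load $L$, and omit the queries whose sets contain neither 0 nor 1. When a cluster is first queried, its gains are independent of all earlier answers. That query produces a report with probability at least $q^{-1/k}$, because $q^{-1/k}\le1/2$. The expected number of queried clusters is therefore at most $Lq^{1/k}$.

At its first query, a cluster has performance one with conditional probability $1/q$. The same holds for a cluster which is activated without having been queried. The expected performance is thus at most $(Lq^{1/k}+1)/q$. Averaging over the time-slots completes the proof. ∎
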